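\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}ar}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Minimax estimation of the intercept parameter\\ in nonnegative integrated processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a nonnegative process, started at zero, with conditional mean $X_{t-1}+\mu$, where $\mu$ lies in a given compact subinterval of $(0,\infty)$. We assume no branching structure, no Markov property and no model for the conditional variance, only a one-sided bound on the conditional third moment. We show that $\mu$ can always be estimated at the rate $\sqrt{\ln n}$, and we find the exact asymptotic minimax risk, which is attained by an explicit weighted least squares estimator. When the third moment bound is of the Galton-Watson type, the minimax relative mean squared error is $\{1+o(1)\}/(2\ln n)$, and a rescaled Poisson Galton-Watson process is least favorable. Under an absolute third moment condition and a lower bound on the variance, the estimator is asymptotically normal with a variance that depends on $\mu$ alone. One variant stays minimax while having the limit law of the Wei-Winnicki estimator in Galton-Watson models. For the Galton-Watson type bound and a conditional variance of at least Poisson order, another variant attains the same risk bound when the autoregressive coefficient is unknown in $[0,1]$.
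\end{abstract}

\textbf{Keywords}: branching process with immigration, unit root, unknown heteroskedasticity, minimax risk, weighted least squares.

\section{Introduction}
Unit root models for counts and other nonnegative data have received much attention (Barczy et al., 2014; Barreto-Souza and Chan, 2024; Anne et al., 2026). Their prototype is the Galton-Watson process with immigration:
\begin{equation}\label{gw}
X_0=0,\qquad X_t=\sum_{i=1}^{X_{t-1}}Z_{i,t}+\epsilon_t .
\end{equation}
Here the i.i.d.\ offspring counts $Z_{i,t}$ have mean $m$ and variance $\sigma^2>0$, and are independent of the i.i.d.\ immigration counts $\epsilon_t$, which have mean $\mu>0$ and variance $b>0$. The process is called integrated if $m=1$. It is then transient or null recurrent according as $\tau=2\mu/\sigma^2$ does or does not exceed 1.

When $m=1$, ordinary least squares (OLS) does not estimate $\mu$ consistently. Wei and Winnicki (1990) use weighted least squares (WLS) with the state weights $1/(1+X_{t-1})$. For $\tau>1$ their estimator has rate $\sqrt{\ln n}$ and asymptotic variance $\sigma^2(\mu-\sigma^2/2)$; see also Wei (1991). Lu (2026a) uses the time weights $1/t$, and obtains the rate $\sqrt{\ln n}$ with variance $\sigma^2\mu$ for every $\tau$. Lu (2026b) shows that state weights give faster rates when $\tau\le1$, and Lu and Isp\'any (2026) treat the INAR(2) model.

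All these results use a conditional variance that is affine in the state, and the resulting diffusion limit. The fact that the weights $1/t$ give one rate in every regime suggests that this rate has a more basic cause. This note asks what makes the intercept estimable, and how well it can be estimated when the variance is not modeled at all. For real-valued processes nothing can be done: with independent $N(0,t^2)$ innovations, an infinite trajectory carries finite information about the drift. We show that nonnegativity changes the answer.

Let $(X_t)$ be adapted to a filtration $(\mathcal F_t)$, write $\E_t=\E[\,\cdot\mid\mathcal F_t]$, and suppose that
\begin{equation}\label{model}
X_0=0,\qquad X_t\ge0,\qquad X_t=mX_{t-1}+\mu+W_t,\qquad \E_{t-1}W_t=0 .
\end{equation}
The conditional variance $v_t=\E_{t-1}W_t^2$ is unknown. It may depend on time, on the whole past, on latent variables and on $\mu$. Our only other assumption is that, for some constants $A,B\ge0$,
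\begin{equation}\label{skew}
\E_{t-1}|W_t|^3<\infty,\qquad \E_{t-1}W_t^3\le(AX_{t-1}+B)\,v_t .
\end{equation}
Model \eqref{gw} with finite third moments satisfies \eqref{skew} with $A=0$, because its conditional cumulants are affine. So does the autoregressive gamma process. Conditionally symmetric innovations satisfy it with $A=B=0$. Multiplicative error models and squared ARCH(1) processes with finite conditional third moments satisfy it with a suitable $A$.

We prove that when $m=1$, $\mu$ ranges over a compact interval $[\mu_-,\mu_+]\subset(0,\infty)$ and $B\ge\mu_-$, the minimax relative mean squared error over this class is asymptotic to $K(A)/\ln n$, where
\begin{equation}\label{K}
K(A)=\frac{A^2}{4\{A-\ln(1+A)\}}\quad (A>0),\qquad K(0)=\frac12 .
\end{equation}
One WLS estimator, which uses neither $A$ nor $B$, attains this bound. Thus the rate that Lu (2026a) found for model \eqref{gw} holds throughout the class. For $A=0$, the worst case over the whole class is already reached by a rescaled Poisson Galton-Watson process with $\tau=2$.

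Several ingredients are classical. Stopping a least squares estimator to obtain a prescribed accuracy is the idea of Lai and Siegmund (1983), Sriram et al.\ (1991) and Konev and Pergamenshchikov (1997). There the sample size is random, whereas here it is fixed. The heuristic in Section 2 is the growth bound of Kelly (1956). Its extremal case, the squared Bessel process of dimension four, is familiar from the minimal market model (Platen and Heath, 2006). Our proof uses a special function in the manner of Burkholder (1984), and logarithmic Lyapunov functions as in Lamperti (1960). To our knowledge, the weights and the minimax theorem are new.

Section 2 defines the estimator and gives its minimax property and its limit law. Section 3 compares it with the existing estimators, treats an unknown $m$, and examines the assumptions. Section 4 concludes. All proofs are in the appendix.

\section{The estimator}
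Fix $A,B\ge0$ and $I=[\mu_-,\mu_+]$ with $0<\mu_-<\mu_+$. Let $\cP$ be the class of processes satisfying \eqref{model} and \eqref{skew} with $\mu\in I$ and $m\in[0,2]$. Let $\cP_N$ be the subclass with $|m-1|\le1/N$, and $\cP_\infty$ the subclass with $m=1$. For an estimator $\hat\mu$ based on $X_1,\dots,X_n$ and a class $\mathcal Q$, put
\[
\cR(\hat\mu,\mathcal Q)=\sup_{\mathcal Q}\ \E\Big(\frac{\hat\mu-\mu}{\mu}\Big)^2 .
\]
Throughout, $N=N_n$ satisfies $N\le n$ and $N\to\infty$. For an exact unit root one takes $N=n$.

Set $c=\exp(\sqrt{\ln N})$, $L=\ln(N/c)\sim\ln N$ and $\rho=2L^{-1/4}$, and let
\[
Y_t=c+X_t,\qquad \ell_t=\max\{\ln(N/Y_t),\sqrt L\},\qquad \Delta X_t=X_t-X_{t-1}.
\]
For predictable weights $w_t$, define
\begin{equation}\label{est}
R_t=1-\sum_{s\le t}w_s\Delta X_s,\qquad T=n\wedge\inf\{t:R_t\le\rho\},\qquad
\hat\mu_w=\Pi_I\left(\frac{\sum_{t\le T}w_t\Delta X_t}{\sum_{t\le T}w_t}\right),
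\end{equation}
where $\Pi_I$ is the projection on $I$. Thus $\hat\mu_w$ minimizes $\sum_{t\le T}w_t(\Delta X_t-\mu)^2$ over $I$. Our estimator $\check\mu$ is obtained from the recursive weights
\begin{equation}\label{w}
w_t=\frac{R_{t-1}}{2\,\ell_{t-1}Y_{t-1}} .
\end{equation}

\begin{thm}\label{t1}
As $n$ increases to infinity:
\begin{itemize}
\item[$a)$] $\limsup\,(\ln N)\,\cR(\check\mu,\cP_N)\le K(A)$.
\item[$b)$] If $B\ge\mu_-$, then, with infima over all estimators,
\[
\liminf\,(\ln N)\inf_{\hat\mu}\cR(\hat\mu,\cP_N)\ge K(A),\qquad
\liminf\,(\ln n)\inf_{\hat\mu}\cR(\hat\mu,\cP_\infty)\ge K(A).
\]
For $A=0$, these bounds already hold for the processes such that $X_t/\mu_-$ follows \eqref{gw} with Poisson offspring and Poisson immigration, the immigration mean being close to 1.
\end{itemize}
\end{thm}

For a fixed process in $\cP_\infty$ and $N=n$, part $a)$ gives $\check\mu\to\mu$ almost surely along $n=\lceil\exp(k^2)\rceil$. Hence one measurable function of the trajectory recovers $\mu$ for every process of this class.

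The theorem also covers local-to-unity and mildly explosive processes, for which Anne et al.\ (2026) prove that the OLS intercept is inconsistent in affine models. If such a process belongs to $\cP$ and $|m-1|\le1/N$ for a known $N\to\infty$, its intercept is nevertheless consistently estimable.

\begin{thm}\label{t2}
Fix $\beta\in[0,1)$ and $v_->0$. Consider any sequence of processes satisfying \eqref{model}, with $|m-1|\le1/N$, with $\mu$ in a compact subset of the interior of $I$, and with
\begin{equation}\label{lyap}
\E_{t-1}|W_t|^3\le B(1+X_{t-1})^\beta v_t<\infty,\qquad v_t\ge v_-X_{t-1}.
\end{equation}
Then
\[
\sqrt{2\ln N}\ \frac{\check\mu-\mu}{\mu}\Rightarrow N(0,1).
\]
\end{thm}

So $\check\mu\,(1\pm1.96/\sqrt{2\ln N})$ is an asymptotic 95\% confidence interval, uniformly over these processes, and no variance has to be estimated. Condition \eqref{lyap} holds with $\beta=1/2$ for model \eqref{gw} with finite third moments, whatever the value of $\tau$.

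We now explain informally where the constant and the weights come from. Let $m=1$, and suppose that the relative increments $z_t=\Delta X_t/Y_{t-1}$ are small. Then
\[
\E_{t-1}[\ln Y_t-\ln Y_{t-1}]\approx\frac{\mu}{Y_{t-1}}-\frac{v_t}{2Y_{t-1}^2}\le\frac{\mu^2}{2v_t},
\]
with equality when $v_t=\mu Y_{t-1}$, that is, when $\tau=2$. A path that climbs to a level of order $n$ must therefore accumulate an information $\sum 1/v_t$ of about $2\ln n/\mu^2$ or more. A path that stays much lower accumulates even more, because a nonnegative process cannot remain both low and very volatile.

The difficulty is to collect this information without knowing $v_t$. The weights \eqref{w} give $R_t=R_{t-1}\{1-z_t/(2\ell_{t-1})\}$, while $\ell_t=\ell_{t-1}-\ln(1+z_t)$. Expanding in $z_t$, one finds that
\[
\sum_{s\le t}(w_s\Delta X_s)^2+\frac{R_t^2}{2\ell_t}
\]
is almost constant along the path, whatever the variance does. It starts at $1/(2L)$. Its first term is essentially the quadratic variation of the martingale $\sum w_tW_t$, which is the relative estimation error to first order. Upward jumps of relative size $A$ weaken this conservation law by the factor $2K(A)$.

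\section{Discussions}
\subsection{Comparison with the existing WLS estimators}
In model \eqref{gw} with $m=1$, the asymptotic variance divided by $\mu^2$ is $2/\tau$ for time weights, $2(\tau-1)/\tau^2$ for state weights when $\tau>1$, and $1/2$ for $\check\mu$.

Outside this model, time weights can fail. Let $X_t=(X_{t-1}+\mu)\xi_t$, where the $\xi_t\ge0$ are i.i.d.\ and nondegenerate, with mean one and a finite third moment. Since $\E\xi_t^{3/4}<1$, we have $\sup_t\E X_t^{3/4}<\infty$. Hence
\[
\sum_{t\le n}\frac{\Delta X_t}{t}=\frac{X_n}{n}+\sum_{t<n}\frac{X_t}{t(t+1)}
\]
has a bounded moment of order $3/4$. The time-weighted estimator with $m=1$ imposed thus tends to 0, although it is unbiased. Theorem \ref{t1} applies to this process.

Inside model \eqref{gw}, state weights are more precise than $\check\mu$ unless $\tau=2$. This loss can be removed without giving up minimaxity. Let $N=n$ and
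\[
H_t=\sum_{s\le t}\frac1{1+X_{s-1}},\qquad D_t=\sum_{s\le t}\frac{\Delta X_s}{1+X_{s-1}},
\]
so that $D_n/H_n$ is the state-weighted estimator with $m=1$ imposed. Put $\delta=1/\ln L$ and $t_0=\lfloor\exp(L^{2/3})\rfloor$. Let $\hat\alpha$ be the projection of $(\ln t_0)/D_{t_0}$ on $[\delta,1]$, with $1/0=\infty$. In \eqref{est}, use the weights
\begin{equation}\label{switch}
w_t=0\quad(t\le t_0),\qquad w_t=\frac{\hat\alpha}{LY_{t-1}}\quad(t_0<t\le S),\qquad w_t\text{ as in \eqref{w}}\quad(t>S),
\end{equation}
where $S=T\wedge\inf\{t\ge t_0:|LR_t/\ell_t-1|>\delta\}$. In words, state weights are used for as long as the path behaves as the first $t_0$ observations predict. Define $\mu^\dagger=\Pi_I(D_n/H_n)$ if $H_n\ge L^{3/2}$, and $\mu^\dagger=\hat\mu_w$ otherwise.

\begin{thm}\label{t3}
\begin{itemize}
\item[$a)$] $\limsup\,(\ln n)\,\cR(\mu^\dagger,\cP_\infty)\le K(A)$.
\item[$b)$] Consider model \eqref{gw} with $m=1$, finite third moments, $\PP(\epsilon_t=0)>0$, and $\mu$ in the interior of $I$. If $\tau>1$, then $\sqrt{\ln n}(\mu^\dagger-\mu)\Rightarrow N(0,\sigma^2(\mu-\sigma^2/2))$. If $\tau\le1$, then $\PP(\mu^\dagger=D_n/H_n)\to1$.
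\end{itemize}
\end{thm}

By Lu (2026b, Corollary 1), $\mu^\dagger$ therefore has the limit law of the Wei-Winnicki estimator in all three regimes, including the rates $\ln n$ for $\tau=1$ and $n^{(1-\tau)/2}$ for $\tau<1$.

\subsection{Uniform estimation when $m$ is unknown}
Lu (2026a, Section 3.3) asks whether one estimator can serve in both the stationary and the integrated case, and notes that time weights give only the rate $\ln n$ under stationarity. We give a model-free answer for point estimation.

Let $\Lambda=(\ln n)^2$. For $a\in\{1,2,4,\dots\}$ with $a\le n$, let $\hat\mu_a$ be the intercept in the WLS regression of $X_t$ on $(1,X_{t-1})$ with weights $(a+X_{t-1})^{-2}$. Put
\[
U_t=\frac a{a+X_t},\qquad \bar U=\frac1n\sum_{t=0}^{n-1}U_t,\qquad \Gamma_a=\sum_{t=0}^{n-1}(U_t-\bar U)^2,
\]
and call $a$ admissible if $\Gamma_a\ge\Lambda^2\sqrt{na}$. Let $\mu^\circ=\Pi_I\hat\mu_a$ for the smallest admissible $a$. If there is none, let $\mu^\circ=\check\mu$, computed with $N=n/\Lambda^8$.

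\begin{thm}\label{t4}
Let $A=0$ and $v_->0$. Let $\mathcal Q$ consist of the processes in $\cP$ with $m\in[0,1]$ and $v_t\ge v_-(1+X_{t-1})$. Then
\[
\limsup\,(\ln n)\,\cR(\mu^\circ,\mathcal Q)\le\tfrac12 .
\]
No estimator has a smaller constant if $B\ge\mu_-$ and $v_-\le\mu_-\min(1,\mu_-)$. Moreover, for each $m_0<1$, $\sqrt n(\mu^\circ-\mu)=O_p(1)$ uniformly over the processes in $\mathcal Q$ with $m\le m_0$.
\end{thm}

\subsection{Can the assumptions be dropped?}
The Gaussian example of Section 1 satisfies \eqref{skew} with $A=B=0$, so nonnegativity is essential. Since $K(A)\to\infty$ as $A\to\infty$, no uniform bound of order $1/\ln n$ holds if \eqref{skew} is removed.

Theorem \ref{t4} fails without the lower bound on $v_t$. Let $x=2\mu_-$, $\mu\in I\cap(0,x)$ and $m=1-\mu/x$. Let the process move from 0 to $x$ with probability $\mu/x$ at each step, and then stay at $x$. It satisfies \eqref{model} and \eqref{skew} with $A=B=0$. The whole trajectory reveals only one geometric waiting time, so no estimator is consistent.

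\section{Conclusion}
Under a one-sided third moment bound, nonnegativity is enough to make the intercept of an integrated process started at zero estimable at the rate $\sqrt{\ln n}$. The best constant is $K(A)$, and for $A=0$ the Galton-Watson model contains the hardest case.

The results are asymptotic, and the remainder terms decay slowly. The tuning constants were chosen to keep the proofs short, and we have not studied finite sample performance. Higher-order models with unknown lag coefficients are not covered.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Anne, G., Lu, Y., Yu, X. and Zhou, X. (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.
\item Barczy, M., Isp\'any, M. and Pap, G. (2014). Asymptotic behavior of conditional least squares estimators for unstable integer-valued autoregressive models of order 2. \emph{Scand. J. Statist.}, 41:866--892.
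\item Barreto-Souza, W. and Chan, N. H. (2024). Nearly unstable integer-valued ARCH process and unit root testing. \emph{Scand. J. Statist.}, 51:402--424.
\item Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 12:647--702.
\item Dubins, L. E. and Savage, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. \emph{Proc. Natl. Acad. Sci. USA}, 53:274--275.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli}, 1:59--79.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Kelly, J. L. (1956). A new interpretation of information rate. \emph{Bell Syst. Tech. J.}, 35:917--926.
\item Konev, V. and Pergamenshchikov, S. (1997). On guaranteed estimation of the mean of an autoregressive process. \emph{Ann. Statist.}, 25:2127--2163.
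\item Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Ann. Statist.}, 11:478--485.
\item Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process. I. \emph{J. Math. Anal. Appl.}, 1:314--330.
\item Lu, Y. (2026a). Estimation of the intercept parameter in integrated Galton-Watson processes. arXiv:2601.06317.
\item Lu, Y. (2026b). Drift inference for unit-root Galton-Watson processes with immigration. arXiv:2609.17999.
\item Lu, Y. and Isp\'any, M. (2026). Consistent intercept estimation and inference for unit-root INAR(2) processes. arXiv:2609.23339.
\item Platen, E. and Heath, D. (2006). \emph{A Benchmark Approach to Quantitative Finance}. Springer.
\item Sriram, T. N., Basawa, I. V. and Huggins, R. M. (1991). Sequential estimation for branching processes with immigration. \emph{Ann. Statist.}, 19:2232--2243.
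\item Wei, C. Z. (1991). Convergence rates for the critical branching process with immigration. \emph{Statist. Sinica}, 1:175--184.
\item Wei, C. Z. and Winnicki, J. (1989). Some asymptotic results for the branching process with immigration. \emph{Stochastic Process. Appl.}, 31:261--282.
\item Wei, C. Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. \emph{Ann. Statist.}, 18:1757--1773.
\end{list}

\appendix

\section{Proof of Theorem 1}
In all proofs $n$ is large, and constants $C$ and remainder terms are uniform over the class considered. We write $\langle M\rangle$ for the predictable quadratic variation of a martingale $M$ with $M_0=0$. We use the following standard facts.
\begin{itemize}
\item Rosenthal's inequality: $\E|M_n|^3\le C\,\E\langle M\rangle_n^{3/2}+C\sum_t\E|\Delta M_t|^3$ (Hall and Heyde, 1980, Theorem 2.12).
\item If a martingale array has $\sum_t\E|\Delta M_t|^3\to0$, and either $\sum_t(\Delta M_t)^2$ or $\langle M\rangle_n$ tends in probability to a constant $s^2$, then $M_n\Rightarrow N(0,s^2)$ (ibid., Theorem 3.2 and Corollary 3.1).
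\item $\PP(\exists t:M_t\ge y+\kappa\langle M\rangle_t)\le1/(1+\kappa y)$ for $y,\kappa>0$ (Dubins and Savage, 1965). In particular, $\langle M\rangle_n=O_p(a_n)$ implies $\max_{t\le n}|M_t|=O_p(\sqrt{a_n})$.
\end{itemize}

\subsection*{Preliminaries}
Since $W_t\ge-(mX_{t-1}+\mu)$, condition \eqref{skew} gives
\begin{equation}\label{abs3}
\E_{t-1}|W_t|^3=\E_{t-1}W_t^3+2\E_{t-1}(W_t^-)^3\le C(1+X_{t-1})v_t .
\end{equation}
As $v_t^{3/2}\le\E_{t-1}|W_t|^3$, we get $v_t\le C(1+X_{t-1})^2$, and by induction $\E X_t^3<\infty$.

For $z>-1$, let
\[
g(z)=\frac{2\{z-\ln(1+z)\}}{z^2}=\int_0^1\frac{2s}{1+sz}\,\mathrm ds .
\]
This function is convex and decreasing, with $g(0)=1$, $g'(0)=-2/3$ and $K(A)=1/\{2g(A)\}$. Jensen's inequality gives $g(z)\ge1/(1+2z/3)$. Let $\tilde g(z)=g(z)$ for $z\ge0$, and $\tilde g(z)=1-2z/3$ for $-1<z<0$. Then $\tilde g$ is convex and decreasing, and $\tilde g\le\min(g,5/3)$.

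Put $z_t=\Delta X_t/Y_{t-1}>-1$, $u_t=\ln(1+z_t)$ and $d_t=\E_{t-1}\Delta X_t$. Take a process in $\cP_N$ and suppose that $Y_{t-1}\le Ne^{-\sqrt L}$. Then $|d_t-\mu|\le e^{-\sqrt L}$, so $0\le d_t\le2\mu_+$, and
\[
\E_{t-1}(\Delta X_t)^3=\E_{t-1}W_t^3+3d_tv_t+d_t^3\le(AX_{t-1}+B+3d_t)\,\E_{t-1}(\Delta X_t)^2 .
\]
Thus $\E_{t-1}z_t^3\le A_N\E_{t-1}z_t^2$, where $A_N=A+(B+6\mu_+)/c\to A$. Jensen's inequality for the conditional law of $z_t$ reweighted by $z_t^2$, and the bound $z_t>-1$, give respectively
\begin{equation}\label{jensen}
\E_{t-1}[z_t^2\tilde g(z_t)]\ge g(A_N)\,\E_{t-1}z_t^2,\qquad \E_{t-1}|z_t|^3\le(A_N+2)\,\E_{t-1}z_t^2 .
\end{equation}
Finally, put
\[
\gamma_N=g(A_N)-\frac5{\sqrt L}\to g(A),\qquad V_t=\frac{R_t^2}{\ell_t},\qquad M_t=\sum_{s\le t\wedge T}w_sW_s,\qquad \Sigma_t=\sum_{s\le t}w_s .
\]

\begin{lem}\label{l1}
Take a process in $\cP_N$ and a stopping time $S\le T$. Suppose that the weights are given by \eqref{w} for $S<t\le T$, and that $V_S\le2/L$ on $\{S<T\}$. Then $V_t$ is nonincreasing on $S\le t<T$, and for $S<t\le T$,
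\begin{equation}\label{adm}
Y_{t-1}\le Ne^{-\sqrt L},\qquad L^{-2}\le w_tY_{t-1}\le L^{-3/4}.
\end{equation}
Moreover, for every stopping time $\theta$ with $S\le\theta\le T$,
\begin{equation}\label{budget}
\E\Big[\sum_{\theta<t\le T}(\Delta R_t)^2\,\Big|\,\mathcal F_\theta\Big]\le\frac{V_\theta\ind_{\{\theta<T\}}}{2\gamma_N}.
\end{equation}
\end{lem}

\begin{proof}
Consider a step $t\in(S,T]$ with $\ell:=\ell_{t-1}>\sqrt L$. Write $R=R_{t-1}$, $z=z_t$, $u=u_t$ and $\ell'=\ell_t=\max(\ell-u,\sqrt L)$. Since $\Delta R_t=-Rz/(2\ell)$,
\begin{equation}\label{key}
V_{t-1}-V_t=\frac{R^2}{\ell\ell'}\Big(\ell'-\ell+z-\frac{z^2}{4\ell}\Big)\ge2(\Delta R_t)^2G_t,\qquad
G_t=\frac{\ell}{\ell'}\Big(g(z)-\frac1{2\ell}\Big),
\end{equation}
with equality if $\ell'>\sqrt L$.

If $t<T$, then $R_t>0$, so $z<2\ell$ and $g(z)\ge1/(1+4\ell/3)\ge1/(2\ell)$. Hence $V_t\le V_{t-1}$. Also, $V_t\le2/L$ and $R_t>\rho$ imply $\ell_t=R_t^2/V_t>2\sqrt L$. By induction from $t=S$, the sequence $V_t$ is nonincreasing and $\ell_t>2\sqrt L$ on $S\le t<T$. This gives \eqref{adm}, because $\ell\le L$ and
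\[
\frac{\rho}{2L}\le w_tY_{t-1}=\frac R{2\ell}=\frac12\sqrt{\frac{V_{t-1}}{\ell}} .
\]

Next we show that $G_t\ge\tilde g(z)-5/\sqrt L$ for all $S<t\le T$. We have $G_t\ge(\ell/\ell')g(z)-1/(2\sqrt L)$. If $z\ge0$, then $\ell'\le\ell$ and the claim follows. If $z<0$, then $g(z)\ge1$, so $\ell'-\ell=|z|+z^2g(z)/2\le3g(z)/2$. Therefore
\[
\frac\ell{\ell'}g(z)\ge\frac{g(z)}{1+3g(z)/(2\ell)}\ge\frac{\tilde g(z)}{1+3\tilde g(z)/(2\ell)}\ge\tilde g(z)-\frac{25}{6\ell},
\]
and the claim follows again.

By \eqref{jensen} and \eqref{key}, $\E_{t-1}(V_{t-1}-V_t)\ge2\gamma_N\E_{t-1}(\Delta R_t)^2$ on $\{S<t\le T\}$. Summing over $\theta<t\le T$ and using $V_T\ge0$ gives \eqref{budget}.
\end{proof}

\begin{lem}\label{l2}
Take a process in $\cP_N$ and an integer $0\le t_0\le n/2$. Suppose that the predictable weights vanish for $t\le t_0$ and satisfy \eqref{adm} for $t_0<t\le T$, and that
\begin{equation}\label{cond}
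\E_t\sum_{t<s\le T}(\Delta R_s)^2\le C/L\qquad\text{for all }t\ge t_0 .
\end{equation}
Then:
\begin{itemize}
\item[$i)$] $L\,\E(\hat\mu_w/\mu-1)^2\le L\,\E\sum_{t\le T}(\Delta R_t)^2+o(1)$.
\item[$ii)$] $\max_{t\le T}|\Delta R_t|$, $R_T$ and $\max_{t\le T}|R_t-1+\mu\Sigma_t|$ tend to 0 in probability.
\item[$iii)$] If $\mu$ stays away from the endpoints of $I$, and either $L\langle M\rangle_T$ or $L\sum_{t\le T}(\Delta R_t)^2$ tends in probability to a constant $s^2$, then $\sqrt L(\hat\mu_w/\mu-1)\Rightarrow N(0,s^2)$.
\end{itemize}
\end{lem}

\begin{proof}
On $\{t\le T\}$ we have $\Delta\langle M\rangle_t=w_t^2v_t\le\E_{t-1}(\Delta R_t)^2$. Hence $\E M_T^2\le\E\sum_{t\le T}(\Delta R_t)^2\le C/L$. The inequality $\langle M\rangle_T^2\le2\sum_t\Delta\langle M\rangle_t(\langle M\rangle_T-\langle M\rangle_{t-1})$ and \eqref{cond} give $\E\langle M\rangle_T^2\le C/L^2$. By \eqref{abs3} and \eqref{adm},
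\begin{equation}\label{third}
\sum_t\E|\Delta M_t|^3\le CL^{-3/4}\,\E\langle M\rangle_T\le CL^{-7/4}.
\end{equation}
Rosenthal's inequality yields $\E|M_T|^3\le CL^{-3/2}$. So the event $\Omega=\{|M_T|\le L^{-1/8}\}$ has probability $1-o(1/L)$.

Write $1-R_T=\bar d\,\Sigma_T+M_T$, where $\bar d$ is a weighted mean of the $d_t$, so that $|\bar d-\mu|\le e^{-\sqrt L}$. If $R_T>\rho$, then $T=n$ and $\Sigma_T\ge e^{\sqrt L}/(2L^2)$ by \eqref{adm}, which forces $M_T\le-1$. Thus $R_T\le\rho$ on $\Omega$, and there
\begin{equation}\label{ratio}
\hat\mu_w=\Pi_I\Big(\frac{1-R_T}{\Sigma_T}\Big)=\Pi_I\Big(\bar d+\frac{\bar d\,M_T}{1-R_T-M_T}\Big).
\end{equation}
Hence $|\hat\mu_w/\mu-1|\le\{1+o(1)\}|M_T|+Ce^{-\sqrt L}$ on $\Omega$. The loss is bounded off $\Omega$, so $i)$ follows.

By \eqref{third} and $w_t\le1/c$, $\max_{t\le T}|\Delta R_t|\to0$ in probability. Since $R_{T-1}>\rho\ge R_T$ on $\Omega$, we get $R_T\to0$, and then $\Sigma_T=O_p(1)$. Also $|R_t-1+\mu\Sigma_t|\le|M_t|+e^{-\sqrt L}\Sigma_T$. This proves $ii)$.

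Under the assumptions of $iii)$, \eqref{ratio} gives $\sqrt L(\hat\mu_w/\mu-1)=\sqrt LM_T+o_p(1)$. Moreover,
\[
\sum_{t\le T}(\Delta R_t+\Delta M_t)^2=\sum_{t\le T}w_t^2d_t^2\le C\Sigma_T/c=o_p(1/L).
\]
The martingale central limit theorem now applies to $\sqrt LM$, by \eqref{third}.
\end{proof}

\subsection*{Proof of part $a)$}
We have $V_0=1/L$. Lemma \ref{l1} with $S=0$ gives the hypotheses of Lemma \ref{l2} with $t_0=0$, and also $L\,\E\sum_{t\le T}(\Delta R_t)^2\le1/(2\gamma_N)\to K(A)$. Lemma \ref{l2} $i)$ concludes.

\subsection*{Proof of part $b)$}
Take $m=1+1/N$ for the first bound, and $m=1$, $N=n$ for the second. Put $\lambda=\mu_-/g(A)$ and
\[
J(x)=Ax+\mu_-,\qquad h(x)=\min\{mx,\ \lambda/A-\mu_-\},
\]
with $\lambda/0=\infty$. For $\mu\in I$, consider the Markov chain which, given $X_{t-1}=x$, moves to
\[
X_t=mx-h(x)+J(x)\xi_t,\qquad \xi_t\sim\text{Poisson}\Big(\frac{\mu+h(x)}{J(x)}\Big).
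\]
Here $\mu+h(x)\ge\min(\mu_-,\lambda/A)>0$ and $X_t\ge0$. The conditional mean is $mx+\mu$, the variance is $v(x)=J(x)\{\mu+h(x)\}$, and the third central moment is $J(x)v(x)$. So \eqref{skew} holds. For $A=0$, $X_t/\mu_-$ is the Poisson Galton-Watson process with immigration mean $\mu/\mu_-$.

The data and $(\xi_t)$ determine each other through a map that does not involve $\mu$. The Fisher information is therefore
\[
\mathcal I_n(\mu)=\E\sum_{t\le n}\frac1{v(X_{t-1})}.
\]

Let $\phi_t=\ln[(1+X_t)/\{m(1+X_{t-1})\}]$, and write $\E^x$ for the expectation given $X_{t-1}=x$. We claim that, as $(x,\mu,m)\to(\infty,\mu_-,1)$,
\begin{equation}\label{drift}
\frac{v(x)}x\to\lambda,\qquad x\,\E^x\phi_t\to\mu_--\frac{\lambda g(A)}2=\frac{\mu_-}2,\qquad x\,\E^x\phi_t^2=O(1).
\end{equation}
The first limit is immediate. If $A>0$, the Poisson mean is asymptotic to $\lambda/(A^2x)$. On $\{\xi_t=0\}$ we have $x\phi_t\to\mu_--\lambda/A$. On $\{\xi_t=1\}$ we have $\phi_t\to\ln(1+A)$. On $\{\xi_t\ge2\}$ we have $|\phi_t|\le C\xi_t$, which contributes $O(x^{-2})$ to both moments. This gives \eqref{drift}.

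If $A=0$, we use the following bounds, valid when $1+y\ge1/(2+2x)$:
\begin{equation}\label{taylor}
\Big|\ln(1+y)-y+\frac{y^2}2\Big|\le C|y|^3\ln(2+x),\qquad \ln^2(1+y)\le4y^2+C|y|^3\ln^2(2+x).
\end{equation}
They are checked separately for $y\ge-1/2$ and $y<-1/2$. Applied to $y=(\mu+1-m+W_t)/\{m(1+x)\}$, for which $\E^x|y|^3=O(x^{-3/2})$, they give \eqref{drift}.

Fix $\zeta\in(0,1)$. By \eqref{drift}, there are $x_1,\kappa>0$ and $0<\eta<\min(\zeta,\mu_+-\mu_-)$ such that, for $x>x_1$, $\mu\in[\mu_-,\mu_-+\eta]$ and $N$ large,
\begin{equation}\label{drift2}
\E^x\phi_t\ge\frac{(1-\zeta)\mu_-\lambda}{2v(x)},\qquad \E^x\phi_t\ge\kappa\,\E^x\phi_t^2 .
\end{equation}
Choose $x_2$ with $\ln(1+x_2)=\ln(1+x_1)+1/\kappa$. Since $m\ge1$, the increments of $\ln(1+X_t)$ are at least $\phi_t$. Apply the Dubins-Savage inequality to $\sum(\E_{t-1}\phi_t-\phi_t)$, stopped when the chain enters $[0,x_1]$. It shows that a chain started above $x_2$ ever enters $[0,x_1]$ with probability at most $1/2$. From any point of $[0,x_1]$, one step leads above $x_2$ with a probability bounded away from zero. So the expected number of visits to $[0,x_1]$ is bounded, uniformly in $n$ and $\mu$.

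Both $1/v(x)$ and $|\E^x\phi_t|$ are bounded on $[0,x_1]$. Summing \eqref{drift2} and using Jensen's inequality, we obtain
\[
\frac{(1-\zeta)\mu_-\lambda}2\,\mathcal I_n(\mu)\le\E\ln\frac{1+X_n}{m^n}+C_\zeta\le\ln(1+\mu N)+C_\zeta,
\]
because $m^{-n}\E X_n\le\mu N$ in both cases. Hence
\[
\mathcal I_n(\mu)\le\frac{\ln N}{(1-\zeta)K(A)\mu_-^2}+C'_\zeta .
\]
By the van Trees inequality (Gill and Levit, 1995), with a squared sine prior on $[\mu_-,\mu_-+\eta]$, every estimator has a maximal mean squared error over this interval of at least $1/\{\sup_\mu\mathcal I_n(\mu)+4\pi^2/\eta^2\}$. Divide by $(\mu_-+\eta)^2$, let $n\to\infty$, and then let $\zeta\to0$. \qed

\section{Proof of Theorem 2}
Condition \eqref{lyap} implies \eqref{skew} with $A=B$, so Lemmas \ref{l1} and \ref{l2} apply. It suffices to show that $2L\sum_{t\le T}(\Delta R_t)^2\to1$ in probability.

By \eqref{lyap}, $\E_{t-1}|z_t|^3\le Cc^{\beta-1}\E_{t-1}z_t^2$ for $t\le T$. By \eqref{adm}, $|z_t|\le L^2|\Delta R_t|$. Thus $\E\sum_{t\le T}|z_t|^3\le Cc^{\beta-1}L^3\to0$. It follows that $\max_{t\le T}|z_t|$, $\max_{t\le T}|G_t-1|$ and $L(\Delta R_T)^2$ tend to 0 in probability. Since \eqref{key} is an equality for $t<T$,
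\[
2L\sum_{t\le T}(\Delta R_t)^2=1-LV_{T-1}+o_p(1).
\]

It remains to prove that $LV_{T-1}\to0$. Fix $\eta\in(0,1)$ and let $E=\{LV_{T-1}\ge\eta\}$. On $E$ we have $V_{t-1}\ge\eta/L$ for all $t\le T$. If moreover $R_{t-1}^2\le\eta/2$, then $\ell_{t-1}\le L/2$, so $Y_{t-1}\ge2c$ and $v_t\ge v_-Y_{t-1}/2$. For such $t$,
\[
Lw_t^2v_t\ge\frac{v_-}4\,LV_{t-1}\frac{w_t}{R_{t-1}}\ge\frac{v_-\eta}4\,\frac{w_t}{R_{t-1}} .
\]
Fix $j$ with $4^{-j}\le\eta/2$. By Lemma \ref{l2} $ii)$ and $w_t\le1/c$, the total weight of the times $t\le T$ with $2^{-j-1}<R_{t-1}\le2^{-j}$ tends in probability to $2^{-j-1}/\mu$, in the sense that the difference is $o_p(1)$. On $E$, these times contribute at least $v_-\eta/(8\mu)-o_p(1)$ to $L\langle M\rangle_T$.

Using $k$ values of $j$, Markov's inequality and $\E L\langle M\rangle_T\le C$, we get $\limsup\PP(E)\le C/(k\eta)$. As $k$ is arbitrary, $\PP(E)\to0$. \qed

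\section{Proof of Theorem 3}
\begin{lem}\label{l3}
For a process in $\cP$ with $m\le1$, any $a\ge1$ and any bounded stopping time $\theta$,
\[
\E\sum_{t\le\theta}\frac{v_t}{(a+X_{t-1})^2}\le C\,\E\sum_{t\le\theta}\frac1{a+X_{t-1}} .
\]
\end{lem}

\begin{proof}
Let $y=W_t/(a+X_{t-1}+\mu)>-1$. Then
\[
\ln(a+X_t)-\ln(a+X_{t-1})\le\frac{\mu}{a+X_{t-1}}+y-\frac{y^2g(y)}2 .
\]
Since $\E_{t-1}y^3\le(A+B)\E_{t-1}y^2$, Jensen's inequality gives $\E_{t-1}[y^2g(y)]\ge g(A+B)\E_{t-1}y^2$. Sum up to $\theta$, take expectations, and use $X_\theta\ge X_0$.
\end{proof}

\subsection*{Proof of part $a)$}
Let $k_j=2^jL^{3/2}$. As $(H_t)$ is predictable, $\theta_j=\max\{t\le n:H_t\le k_{j+1}\}$ is a stopping time. Lemma \ref{l3} with $a=1$ gives $\E(D_{\theta_j}-\mu H_{\theta_j})^2\le Ck_j$. On $\{k_j\le H_n<k_{j+1}\}$ we have $\theta_j=n$. Summing over $j\ge0$,
\begin{equation}\label{peel}
\E\big[(D_n/H_n-\mu)^2\ind_{\{H_n\ge L^{3/2}\}}\big]\le CL^{-3/2}.
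\end{equation}
So it suffices to bound the risk of $\hat\mu_w$ with the weights \eqref{switch}.

If $S=t_0$, then $Y_{t_0}>ce^{\delta L/2}$. This has probability $o(1/L)$, since $\E X_{t_0}=\mu t_0$. The loss is bounded, so we may condition on the event $\{S>t_0\}\in\mathcal F_{t_0}$. Lemmas \ref{l1} and \ref{l2} remain valid, since their proofs use only the dynamics after $t_0$.

For $t_0\le t<S$ we have $\rho<R_t\le1+\delta$, $|R_t-\ell_t/L|\le\delta$ and $\ell_t\ge L^{3/4}$. Hence \eqref{adm} holds for $t_0<t\le S$. Write $R^*=R_{S-1}$. On $\{S<T\}$ we claim that
\begin{equation}\label{VS}
LV_S\le\{1+o(1)\}LV_{S-1}\le R^*+o(1),
\end{equation}
with nonrandom remainders. If $z_S\le0$, then $\ell_S\ge\ell_{S-1}$ and $R_S\le R^*+1/L$. If $z_S>0$, then $0<R_S<R^*$, so $z_S\le2L/\delta$ and $\ell_S\ge\ell_{S-1}-\ln(1+2L/\delta)$. Both cases give the first inequality, and the second follows from $LR^*/\ell_{S-1}\le1+\delta$. Thus Lemma \ref{l1} applies from time $S$ on.

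Before $S$, the sums of $z_t$ and of $u_t$ telescope:
\begin{align*}
L\sum_{t_0<t<S}(\Delta R_t)^2\tilde g(z_t)&\le\frac{2\hat\alpha^2}L\sum_{t_0<t<S}(z_t-u_t)
=2\hat\alpha(1-R^*)-2\hat\alpha^2\,\frac{\ell_{t_0}-\ell_{S-1}}L\\
&\le2\hat\alpha(1-\hat\alpha)(1-R^*)+C\delta\le\frac{1-R^*}2+C\delta .
\end{align*}
For $t\ge t_0$, let $Q_t=L\,\E_t\sum_{t<s\le S}(\Delta R_s)^2$, which is finite. By \eqref{jensen}, the last step satisfies
\[
L\,\E_t\big[(\Delta R_S)^2\ind_{\{S>t\}}\big]\le L\Big(\E_t\sum_{t<s\le S}|\Delta R_s|^3\Big)^{2/3}\le CL^{-1/3}Q_t^{2/3}.
\]
Using \eqref{jensen} again, together with $\tilde g\le5/3$, we get
\[
\gamma_NQ_t\le\E_t\frac{1-R^*}2+C\delta+CL^{-1/3}Q_t^{2/3}.
\]
Thus $Q_t\le C$, and the last term is $o(1)$. Combined with \eqref{budget} and \eqref{VS}, this proves \eqref{cond}, and also
\[
\gamma_NL\,\E\sum_{t\le T}(\Delta R_t)^2\le\E\Big[\frac{1-R^*}2+\frac{R^*}2\Big]+o(1)=\frac12+o(1).
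\]
Lemma \ref{l2} $i)$ concludes.

\subsection*{Proof of part $b)$}
If $\tau<1$, then $H_n/n^{1-\tau}$ has a strictly positive weak limit (Wei and Winnicki, 1989, Theorem 2.18). If $\tau=1$, so has $H_n/(\ln n)^2$ (Lu, 2026b, eq.~(14)). In both cases $\PP(H_n\ge L^{3/2})\to1$, and \eqref{peel} shows that the projection is inactive with probability tending to one.

Let $\tau>1$ and $\alpha=1-1/\tau$. Then $X_t\to\infty$ almost surely, and $X_t/t$ has a gamma limit law (Wei and Winnicki, 1989, Theorem 2.1 and Corollary 2.11). By \eqref{taylor}, given $X_{t-1}=x$, the increment of $\ln(1+X_t)$ has mean $\alpha\mu/(1+x)+O((1+x)^{-5/4})$ and second moment $O(1/(1+x))$.

It follows that $H_t\to\infty$, since otherwise $\ln(1+X_t)$ would converge. The martingale strong law then gives $\ln(1+X_t)\sim\alpha\mu H_t$ almost surely. Consequently $\sum_t(1+X_{t-1})^{-5/4}<\infty$, by comparison with $\sum_te^{-\alpha\mu H_t/8}\Delta H_t$. As $\ln(1+X_t)=\ln t+O_p(1)$, we have $H_t=O_p(\ln t)$, and the maximal bound for martingales yields
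\begin{equation}\label{gwexp}
\max_{s\le t}|\ln(1+X_s)-\alpha\mu H_s|+\max_{s\le t}|D_s-\mu H_s|=O_p(\sqrt{\ln t}).
\end{equation}
In particular $\PP(\mu^\dagger=\hat\mu_w)\to1$ and $\hat\alpha=\alpha+O_p(L^{-1/3})$.

Since $H_t$ increases, $\min_{t\ge t_0}X_t\ge\exp(L^{2/3}/2)$ with probability tending to one. On this event, $Y_t/(1+X_t)=1+O(\exp(-L^{2/3}/3))$ for all $t\ge t_0$. Comparing the drift parts and the martingale parts, we get $\sum_{t_0<s\le t}z_s=D_t-D_{t_0}+o_p(1)$, uniformly in $t_0\le t\le n$. Doob's inequality gives $\max_{t\le n}X_t=O_p(n)$. By \eqref{gwexp}, uniformly in $t_0\le t\le S$,
\[
R_t=1-\frac{\ln(1+X_t)}L+O_p(L^{-1/3})=\frac{\ell_t}L+O_p(L^{-1/3}).
\]

At time $S$, either $|R_S-\ell_S/L|>\delta\ell_S/L$, or $R_S\le\rho$, or $S=n$. In each case, $\ell_S/L$ and $R_S$ tend to 0 in probability. Hence $\alpha\mu H_S/L\to1$, and
\[
L\langle M\rangle_S=\frac{\hat\alpha^2}L\sum_{t_0<t\le S}\frac{\sigma^2X_{t-1}+b}{Y_{t-1}^2}\to\frac{\alpha\sigma^2}\mu=\frac{\sigma^2(\mu-\sigma^2/2)}{\mu^2}
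\]
in probability. By Lemma \ref{l2} $ii)$, $R^*=R_S-\Delta R_S\to0$. Then \eqref{budget} and \eqref{VS} give $L(\langle M\rangle_T-\langle M\rangle_S)\to0$ in probability. Lemma \ref{l2} $iii)$ concludes. \qed

\section{Proof of Theorem 4}
The lower bound follows from the proof of Theorem \ref{t1} $b)$. For $A=0$ and $m=1$, the family used there has variance $\mu_-(x+\mu)\ge v_-(1+x)$, so it lies in $\mathcal Q$. We prove the upper bound in three steps.

\emph{Step 1: every admissible $a$ gives an accurate estimator.} Let $r_t=W_t/(a+X_{t-1})$. Then
\[
\frac{X_t}{a+X_{t-1}}=m(1-U_{t-1})+\frac\mu aU_{t-1}+r_t,
\]
and $\hat\mu_a/a$ is the fitted value at $U=1$ in this simple regression. As $\Gamma_a\le n$,
\begin{equation}\label{reg}
|\hat\mu_a-\mu|\le\frac a{\Gamma_a}\Big(2\Big|\sum_{t\le n}r_t\Big|+\Big|\sum_{t\le n}U_{t-1}r_t\Big|\Big).
\end{equation}
By Lemma \ref{l3}, both martingales have variance at most $Cn/a$. There are $O(\ln n)$ values of $a$. So, with probability $1-o(1/\ln n)$, all these martingales are at most $\Lambda\sqrt{n/a}$ in absolute value. Then $|\hat\mu_a-\mu|\le3/\Lambda$ for every admissible $a$.

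The event that some $a$ is admissible therefore contributes $o(1/\ln n)$ to the risk. If $1-m\le1/N$, Theorem \ref{t1} $a)$ bounds the rest, since $\ln N\sim\ln n$. It remains to show that if $1-m>1/N$, then some $a$ is admissible with probability $1-o(1/\ln n)$.

\emph{Step 2: the observations cannot cluster at one level.} For an interval $J$, let $\nu(J)$ be the number of $t\in\{0,\dots,n-1\}$ with $X_t\in J$.

The function $\psi(y)=(e^{-y}-1+y)/y^2=\int_0^1(1-s)e^{-sy}\,\mathrm ds$ is convex and decreasing. By \eqref{skew} with $A=0$ and Jensen's inequality, $\E_{t-1}e^{-W_t/a}\ge1+\psi(B)v_t/a^2$. Put $F_t=e^{-X_t/a}$, $\kappa=e^{-\mu_+}\psi(B)v_-$ and $q=\mu_+/\kappa$. Since $m\le1$,
\begin{equation}\label{expdrift}
\E_{t-1}F_t-F_{t-1}\ge\frac\kappa a\,F_{t-1}\Big(\frac{X_{t-1}}a-q\Big).
\end{equation}
Also $\E_{t-1}F_t\ge e^{-\mu/a}F_{t-1}$, so $\Var_{t-1}F_t\le\E_{t-1}F_t^2-F_{t-1}^2+2\mu/a$. As $F_n\le F_0$, the martingale $\sum_{t\le n}(F_t-\E_{t-1}F_t)$ has variance at most $2\mu n/a$. Summing \eqref{expdrift}, we find that with probability $1-o(1/\ln n)$, for all $a$,
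\begin{equation}\label{occ}
e^{-2q-2}\,\nu(J_a)-q\,\nu([0,qa))\le\frac{\Lambda\sqrt{na}}\kappa,\qquad J_a=[(q+1)a,\,2(q+1)a).
\end{equation}

For low levels, take $a=1$ and fix $k>0$. On $\{X_{t-1}\le k\}$, $\E_{t-1}X_t^3$ is bounded, by \eqref{abs3}. Let $X'$ be a conditionally independent copy of $X_t$. We have $\E_{t-1}(X_t-X')^2\ge2v_-$. For a large constant $k'$, the event $\{\max(X_t,X')>k'\}$ contributes at most $v_-$ to this expectation. Hence $\Var_{t-1}U_t\ge\kappa_k:=v_-/\{2(1+k')^4\}$ on $\{X_{t-1}\le k\}$.

The two martingales $\sum_{1\le t<n}(U_t^i-\E_{t-1}U_t^i)$, $i=1,2$, are at most $\Lambda\sqrt n$ in absolute value with probability $1-o(1/\ln n)$. On this event, $\sum_{1\le t<n}(U_t-u)^2\ge\sum_{1\le t<n}\Var_{t-1}U_t-3\Lambda\sqrt n$ for all $u\in[0,1]$. Therefore
\begin{equation}\label{low}
\Gamma_1\ge\kappa_k\{\nu([0,k])-1\}-3\Lambda\sqrt n .
\end{equation}

\emph{Step 3: conclusion.} If $1-m>1/N$, then $\E X_t\le\mu_+N$. By Markov's inequality, $\nu([0,n/\Lambda^7])\ge n/2$ with probability at least $1-C/\Lambda$. The interval $[0,n/\Lambda^7]$ is covered by $[0,q+1]$ and the intervals $J_a$ with $a\le n/\Lambda^7$. So one of these intervals contains at least $n/(C\ln n)$ observations. Note that $\Lambda^2\sqrt{na}\le n/(\ln n)^3$ for all these $a$.

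If this interval is $[0,q+1]$, then \eqref{low} with $k=q+1$ shows that $a=1$ is admissible. If it is some $J_a$, then \eqref{occ} gives $\nu([0,qa))\ge n/(C\ln n)$. The values of $U_t$ on $J_a$ and on $[0,qa)$ differ by at least $1/(q+1)-1/(q+2)$. Thus $\Gamma_a\ge n/(C\ln n)$, and $a$ is admissible. This proves the risk bound.

Finally, let $m\le m_0<1$. Then $\E X_t\le\mu_+/(1-m_0)$, so $\nu([0,k])\ge n/2$ with probability at least $1-2\mu_+/\{k(1-m_0)\}$. On this event, apart from a set of vanishing probability, \eqref{low} gives $\Gamma_1\ge\kappa_kn/4$. Then $a=1$ is selected, and \eqref{reg} and Lemma \ref{l3} give $\hat\mu_1-\mu=O_p(n^{-1/2})$. As $k$ is arbitrary, the last claim follows. \qed

\end{document}
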